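# MHE under parametric uncertainty and additive process noise — Exponential stability without offset from a finite noise gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study state estimation for nonlinear systems with unknown parameters and possibly uninformative data. Muntwiler, Köhler, and Zeilinger proved that moving horizon estimation (MHE) is stable up to an offset whenever an exponentially stable estimator exists. We weaken this hypothesis and remove the offset for systems in which additive process noise can act on all $n$ states. If this noise is unconstrained, it suffices that some estimator, however slow or complex, has a finite incremental peak-to-peak noise gain $\gamma$. For every $g>\gamma$, a min–max MHE with a fixed horizon then converges exponentially with gain $g$. An ordinary minimization achieves every $g>2\gamma$. For $g=4\gamma$ and $\gamma\ge4$, it halves the error within $(C\gamma)^n$ steps, which is optimal up to the absolute constant $C$. The minimization also covers, with a possibly larger gain and horizon, bounded state sets with noise sets that contain a ball around the nominal noise. These results need no continuity of the model and allow an arbitrary parameter set. Under the original hypothesis and unconstrained additive noise, we also remove the offset from the original least-squares scheme by letting one weight decay. All optimization problems are assumed to be solved globally.

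## I. Introduction

Models used for state estimation usually contain parameters that are not known exactly. Identifying them online requires persistency of excitation (PE), which a well-regulated plant rarely provides. The designer thus faces a dilemma. An estimator that carries its parameter estimate forward may drift, while one that is anchored to a fixed guess is biased. In this paper, we show that the dilemma disappears for models with unconstrained additive process noise: as far as the worst-case state error is concerned, the estimator need not remember the parameter at all.

#### Related work

For known parameters, incremental input/output-to-state stability characterizes the existence of robustly stable estimators [2], and its exponential version makes MHE stable for long horizons [3]. Max-type objectives and suboptimal solutions are treated in [4], [5]. A min–max MHE for uncertain linear systems appears in [6].

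For unknown parameters, the closest result is [1, Thm. 1]. Assuming that an exponentially stable estimator exists, it shows that MHE with a constant parameter prior is *practically* stable. The offset is proportional to the error of that prior and vanishes only as the horizon tends to infinity. Full information estimation (FIE) has no offset but uses all past data [7]. The scheme in [8] monitors excitation online. Its error is bounded, and it is exponentially stable if exciting windows recur with bounded gaps. All three works start from a detectability condition with a uniform decay rate, and none compares its noise gain with the best achievable one.

Our proofs use several known ideas. Feeding an estimator the signals of one of two trajectories is the standard proof that detectability is necessary [2], [9]. Comparing the optimal cost with that of the true trajectory follows [1], [3]. The factor two between central and data-fitting estimates is familiar from set-membership estimation [10]. For linear equations, deducing exponential stability from bounded responses goes back to Perron [11], and periodic pseudo-orbits serve a related purpose for diffeomorphisms [12]. Our argument closes trajectories into loops and uses a packing bound in place of linearization.

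#### Contribution

We first show that the offset in [1] occurs even for a scalar system with noise-free, informative data (Section III). For unconstrained additive process noise, we then prove the following (Section IV).

- If any estimator has a finite gain $\gamma$ (Assumption 1), fixed-horizon MHE without a parameter prior converges exponentially. A min–max version attains every gain above $\gamma$, and a plain minimization attains every gain above $2\gamma$. The horizon depends only on the gains and the state dimension (Theorem 1).
- Under the hypothesis of [1], changing one exponent in the objective of [1] removes the offset, at the price of a moderately longer horizon (Theorem 2).
- The exponential dependence on the dimension in Theorem 1 is unavoidable (Proposition 1).

The minimization in Theorem 1 also covers bounded noise, provided the state set is bounded and the noise set has a margin. Some such condition on the noise is needed for Theorem 1 (Section V). For models that satisfy neither condition, we do not improve on [1].

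#### Notation

The norm $\|\cdot\|$ is Euclidean, and $\|x\|_P^2=x^\top Px$. For $A\succeq0$ and $B\succ0$, $\lambda_{\max}(A,B)$ is the least $\lambda$ with $A\preceq\lambda B$. Time indices are nonnegative integers. Empty sums and maxima are zero.

## II. Setup and Preliminaries

This section introduces the model and our assumptions, and recalls the result of [1].

### A. Problem Formulation

Consider the system

$$x_{t+1}=f(x_t,u_t,v_t,\theta)+d_t,\qquad y_t=h(x_t,u_t,v_t,\theta),\tag{1}$$

with state $x_t\in\mathbb X\subseteq\mathbb R^n$, known input $u_t\in\mathbb U$, noise $w_t=(d_t,v_t)\in\mathbb W=\mathbb D\times\mathbb V\subseteq\mathbb R^n\times\mathbb R^{n_v}$, output $y_t\in\mathbb R^{n_y}$, and constant unknown parameter $\theta\in\Theta$. This is the model of [1] with an additive noise component singled out. The maps $f,h$ are arbitrary. So is the set $\Theta$, except in statements involving a norm of $\theta$, where $\Theta\subseteq\mathbb R^{n_\theta}$.

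A *trajectory on $[t_1,t_2]$* consists of one parameter, states at times $t_1,\dots,t_2$, and inputs, noises, and outputs at times $t_1,\dots,t_2-1$, satisfying (1) and the constraints.

We write $z_t=(w_t,y_t)$. As in [1], the estimator receives the inputs and *data* $\bar z_t=(\bar w_t,\bar y_t)\in\mathbb W\times\mathbb R^{n_y}$, consisting of a nominal noise $\bar w_t=(\bar d_t,\bar v_t)$ and a measurement. The data error is

$$\sigma_t=\|z_t-\bar z_t\|.$$

**Definition 1 (State estimator).** An estimator with lag $\ell\ge0$ is a sequence of maps $\Psi_t:(u_j,\bar z_j)_{j<t+\ell}\mapsto\hat x_t\in\mathbb R^n$, which may depend on fixed guesses $\bar x_0\in\mathbb X$ and $\bar\theta_0\in\Theta$. Its error is $\hat e_t=\hat x_t-x_t$.

The setting of [1] is $\ell=0$. Positive lags include filtering and fixed-lag smoothing.

**Definition 2 (Stability, cf. [1, Def. 2]).** An estimator with lag zero is *exponentially $\delta$-IOpS* with offset $\epsilon\ge0$ if there are $C>0$ and $\lambda\in[0,1)$ such that, for all trajectories and data,

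$$\|\hat e_t\|\le\max\Big\{C\lambda^t\|(x_0-\bar x_0,\theta-\bar\theta_0)\|,\ C\max_{j<t}\lambda^{t-1-j}\sigma_j,\ \epsilon\Big\}.\tag{2}$$

It is *exponentially $\delta$-IOS* if $\epsilon=0$.

The hypothesis of [1] is that an exponentially $\delta$-IOS estimator exists. We ask for less.

**Assumption 1 (Finite gain).** There are an estimator with lag $\ell$, a number $\gamma>0$, and a real-valued function $\beta\ge0$ with $\lim_{t\to\infty}\beta(x,\theta,t)=0$ for each $(x,\theta)$, such that

$$\|\hat e_t\|\le\beta(x_0,\theta,t)+\gamma\max_{j<t+\ell}\sigma_j\tag{3}$$

for all $t$, all trajectories on $[0,t+\ell]$, and all data.

The hypothesis of [1] implies Assumption 1 with $\ell=0$ and $\gamma=C$. In (3), old noise need not be forgotten. The transient $\beta$ is independent of inputs and noise, but it may decay arbitrarily slowly and nonuniformly in $(x_0,\theta)$.

**Assumption 2 (Process noise).** One of the following holds.

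- **(a)** $\mathbb D=\mathbb R^n$.
- **(b)** $\mathbb X$ has diameter at most $\Delta<\infty$, and for some $r>0$, the set $\mathbb D$ contains the closed ball of radius $2r$ around every $\bar d_j$ supplied to the MHE.

For the usual choice $\bar d_j=0$, the condition on $\mathbb D$ in (b) says that $0$ is an interior point.

### B. Detectability

By [1, Prop. 1], an exponentially $\delta$-IOS estimator exists if and only if there are a function $W$, matrices $P_1,P_x,P_\theta\succ0$ and $Q,R\succeq0$, and $\eta\in(0,1)$ such that

$$\|x-\tilde x\|_{P_1}^2\le W(x,\tilde x,\theta,\tilde\theta)\le\|x-\tilde x\|_{P_x}^2+\|\theta-\tilde\theta\|_{P_\theta}^2,\tag{4a}$$

$$W(x^+,\tilde x^+,\theta,\tilde\theta)\le\eta W(x,\tilde x,\theta,\tilde\theta)+\|z-\tilde z\|_H^2\tag{4b}$$

for any two admissible transitions with a common input, where $H=\operatorname{diag}(Q,R)$. We use (4) only for the least-squares schemes.

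### C. MHE with a Constant Parameter Prior

Let $M\ge1$, $M_t=\min\{t,M\}$, and $\hat x_0=\bar x_0$. For a trajectory $\xi$ on $[t-M_t,t]$ with the applied inputs, denote its components by $x_j^\xi,z_j^\xi,\theta^\xi$, and set

$$J_t(\xi)=2\eta^{M_t}\|x^\xi_{t-M_t}-\hat x_{t-M_t}\|_{P_x}^2+2\nu_t\|\theta^\xi-\bar\theta_0\|_{P_\theta}^2+2\sum_{j=t-M_t}^{t-1}\eta^{t-1-j}\|z_j^\xi-\bar z_j\|_H^2.\tag{5}$$

The estimate $\hat x_t$ is the terminal state of a minimizer, which, as in [1], is assumed to exist.

The scheme of [1] takes $\nu_t=\eta^{M_t}$. By [1, Thm. 1], if $\rho_0^M:=4\eta^M\lambda_{\max}(P_x,P_1)<1$, it is exponentially $\delta$-IOpS with $\epsilon$ proportional to $\rho_0^{M/2}\|\theta-\bar\theta_0\|$.

## III. Motivating Example

The following example shows that this offset is not an artifact of the analysis. Take the unconstrained scalar system

$$x_{t+1}=\tfrac12x_t+d_t,\qquad y_t=x_t+\theta u_t.\tag{6}$$

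It satisfies (4) with $W=|x-\tilde x|^2$, $\eta=\frac12$, $Q=2$, and $P_1=P_x=P_\theta=R=1$. Let $x_t=d_t=0$, $u_t=1$, $\theta=1$, and $\bar x_0=\bar\theta_0=0$, and let the data be exact.

For $t\ge M$ and $\nu_t=\eta^M$, minimizing (5) is a strictly convex quadratic problem. Hence $\hat x_t=A\hat x_{t-M}+B$ with constants $A,B$. Writing $b=1-\theta^\xi$, the constant $B$ is the value of $p_M$ at the minimizer of

$$\eta^M\big(p_0^2+(1-b)^2\big)+\sum_{j=0}^{M-1}\eta^{M-1-j}\big(2(p_{j+1}-p_j/2)^2+(p_j-b)^2\big).$$

Taking absolute values of all variables does not increase this cost, so the minimizer is nonnegative. It also satisfies $p_M=p_{M-1}/2$. If $p_{M-1}=0$, stationarity in $p_{M-1}$ forces $b=0$. The derivative in $b$ is then negative, a contradiction.

Thus $B>0$, and $\hat x_t$ cannot converge to the true state $0$, whatever the horizon.

## IV. Moving Horizon Estimation without Parameter Memory

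We now formulate two estimators, state their guarantees, and return to the example.

### A. Moving Horizon Estimation Formulation

Fix a target gain $g$, a horizon $M$, and arbitrary initial estimates $\hat x_0,\dots,\hat x_{M-1}$. For $t\ge M$, let $\Xi_t$ be the set of trajectories on $[t-M,t+\ell]$ with the applied inputs and any parameter in $\Theta$. Define

$$V_t(\xi)=\max\Big\{\frac1{2g}\max_{t-M\le j<t}\|x_j^\xi-\hat x_j\|,\ \max_{t-M\le j<t+\ell}\|z_j^\xi-\bar z_j\|\Big\}.\tag{7}$$

This objective involves neither a parameter prior nor a Lyapunov function.

The *min–max MHE* is

$$\hat x_t\in\arg\min_{\chi\in\mathbb R^n}\ \sup_{\xi\in\Xi_t}\big(\|\chi-x_t^\xi\|-gV_t(\xi)\big).\tag{8}$$

The *minimizing MHE* chooses any $\hat\xi\in\Xi_t$ with

$$V_t(\hat\xi)\le\inf_{\xi\in\Xi_t}V_t(\xi)+2\tau_t/g\tag{9}$$

and returns $\hat x_t=x_t^{\hat\xi}\in\mathbb X$. Any tolerance $\tau_t>0$ makes this choice possible, and $\tau_t=0$ is allowed when the infimum is attained.

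### B. Theoretical Analysis

**Theorem 1 (Finite gain implies exponentially stable MHE).** *Let Assumption 1 hold, and consider either of the following designs.*

*(i) Assumption 2(a) holds, the estimator is (8), $\tau_t:=0$, and*

$$g>\gamma,\qquad M>\Big(1+\frac{8\gamma g}{g-\gamma}\Big)^{n(n+1)}.$$

*(ii) Assumption 2 holds, the estimator is (9), and*

$$g>2\gamma,\qquad M\ge K\Big(1+\frac{8\gamma g}{g-2\gamma}\Big)^{n}.$$

*Here $K=1$ in case (a). In case (b), $K=(1+4\Delta/r)^{2n}$, and we also require $g\ge2\Delta/r$.*

*In design (i), the minimum in (8) is attained. In both designs, for all $t\ge M$,*

$$\|\hat e_t\|\le\max\Big\{\tfrac12\max_{t-M\le j<t}\|\hat e_j\|,\ g\max_{t-M\le j<t+\ell}\sigma_j\Big\}+\tau_t.\tag{10}$$

*Consequently, with $\lambda=2^{-1/M}$ and $E_0=\max_{j<M}\|\hat e_j\|$, for all $t\ge0$,*

$$\|\hat e_t\|\le\max\Big\{2\lambda^tE_0,\ g\max_{j<t+\ell}\min\{1,2\lambda^{t-j}\}\,\sigma_j\Big\}+\sum_{i=M}^t\lambda^{t-i}\tau_i.\tag{11}$$

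The proof is given in Appendix A. Its idea is that additive noise can send a trajectory back to an earlier state. Repeating the resulting loop gives a finite window an arbitrarily long artificial past, during which the transient $\beta$ dies out. A pigeonhole argument finds a loop that is cheap to close.

The bound (11) has no offset. Positive tolerances do not change this: for $\tau_i=\lambda^{2i}$, the last sum is at most $\lambda^t/(1-\lambda)$.

**Corollary 1 (Optimal gain and $\delta$-IOS).** *Consider either design in Theorem 1, with $\tau_t=0$.*

1. *If the first $M$ estimates are those of the estimator in Assumption 1, the MHE satisfies (3) with gain $g$ and an exponentially decaying $\beta$. Hence, under Assumption 2(a), fixed-horizon estimators have the same infimal gain as estimators with unlimited memory.*
2. *If $\ell=0$ and the first $M$ estimates come from an exponentially $\delta$-IOS estimator, the MHE satisfies (2) with $\epsilon=0$. In case (b), this applies to data as in Assumption 2(b).*

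*Proof.* For $t<M$, both bounds hold by the initialization. Let $t\ge M$, so that $2\lambda^t\le1$.

For the first claim, bound $E_0$ by (3). Then (11) gives

$$\|\hat e_t\|\le2\lambda^t\max_{j<M}\beta(x_0,\theta,j)+g\max_{j<t+\ell}\sigma_j,$$

and design (i) allows every $g>\gamma$.

For the second claim, bound $E_0$ by (2) with $\epsilon=0$, insert this in (11), and use $\lambda^t\le\lambda^{t-1-j}$. ∎

Under the hypothesis of [1], FIE provides the initialization in the second claim [1, Cor. 1]. Under that hypothesis one can also keep the least-squares objective, with a horizon that has no explicit dependence on $n$.

**Theorem 2 (Least-squares MHE is $\delta$-IOS).** *Let $\mathbb D=\mathbb R^n$ and let (4) hold. Let $Q_d$ be the diagonal block of $Q$ corresponding to $d$, and set*

$$c=\max\{2,\ 8\lambda_{\max}(Q_d,P_x)\},\qquad\kappa=\max\{1,\ \lambda_{\max}(P_x,P_1)\}.$$

*If $\rho^M:=4c\kappa\eta^M<1$, then the MHE (5) with $\nu_t=\eta^t$ satisfies, for all $t\ge0$,*

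$$\|\hat e_t\|_{P_1}^2\le4\rho^t\|x_0-\bar x_0\|_{P_x}^2+5c\rho^t\|\theta-\bar\theta_0\|_{P_\theta}^2+4c\sum_{j<t}\rho^{t-1-j}\|z_j-\bar z_j\|_H^2.\tag{12}$$

*In particular, it is exponentially $\delta$-IOS.*

The proof is given in Appendix B. Compared with [1], the parameter weight $\eta^{M_t}$ becomes $\eta^t$, and the factor $c$ raises the horizon threshold by $\log c/\log(1/\eta)$.

If only the gain is known, no such short horizon can guarantee (10). Design (ii) with $K=1$ and $g=4\gamma$ requires $M\ge(1+16\gamma)^n$. The next result, proved in Appendix C, matches this up to the constant multiplying $\gamma$.

**Proposition 1 (Lower bound).** *For all $n\ge1$ and $\gamma\ge4$, there is a system with $\mathbb D=\mathbb R^n$ that satisfies Assumption 1 with gain $\gamma$ and has the following property. If an estimator of any kind, with $\hat x_0,\dots,\hat x_{M-1}\in\mathbb X$, satisfies (10) with $\tau_t=0$ for all exact data, then*

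$$M\ge\tfrac14\big((\gamma/4)^n-1\big).$$

**Remark 1 (Informative data).** Suppose that $\Theta$ is a metric space and that the window at time $t$ is exciting, in the sense that every $\xi\in\Xi_t$ satisfies

$$\operatorname{dist}(\theta^\xi,\theta)\le L\max\Big\{\tfrac1{2g}\max_j\|x_j^\xi-x_j\|,\ \max_j\|z_j^\xi-z_j\|\Big\},$$

with the index ranges of (7). By the triangle inequality and (9), $\operatorname{dist}(\theta^{\hat\xi},\theta)$ is at most $2L/g$ times the right-hand side of (10). Design (ii) therefore exploits excitation without testing for it and without bias toward a guess.

**Remark 2 (Varying parameters).** Let $\mathbb D=\mathbb R^n$, and let the true parameter $\theta_j$ vary. For any $\theta'\in\Theta$, the true states belong to an element of $\Xi_t$ with parameter $\theta'$, obtained by adjusting $d_j$ and $y_j$. The proof of (10) applies to this element. Hence (10) holds with $\sigma_j$ increased by

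$$\|(f,h)(x_j,u_j,v_j,\theta_j)-(f,h)(x_j,u_j,v_j,\theta')\|,$$

where $\theta'$ may be chosen separately for each window.

### C. Motivating Example Revisited

For (6), we have $c=16$ and $\kappa=1$, so Theorem 2 applies for $M\ge7$. With $M=7$ and the data of Section III, (12) gives $|\hat e_t|^2\le80\cdot2^{-t/7}$.

## V. Discussion

We compare the schemes with other choices of the prior and examine the condition on the noise.

### A. Parameter Priors

The analyses here and in [1] bound the error by the cost of the true trajectory. A recursively updated prior charges that trajectory for past drift of the parameter estimate, and a constant prior charges it a fixed amount forever. In Theorem 2 this charge decays, and in Theorem 1 it is absent.

Without excitation, our parameter estimates may wander, and we do not claim that they remain bounded. The theorems show that this does not harm the state estimate.

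### B. Role of the Process Noise

Assumption 2 cannot be omitted from Theorem 1. Consider

$$p_{t+1}=p_t/2,\qquad q_{t+1}=\theta u_tp_t+d_t,\qquad y_t=0,$$

with $p_t\in[0,1]$ and $|\theta|,|u_t|\le1$. Here noise reaches only the second state. Simulating the model from $(\bar x_0,\bar\theta_0)$ is an exponentially $\delta$-IOS estimator.

Start at $(1,0)$ with zero noise, and let $u_{M-1}=1$ be the only nonzero input. The parameters $\theta=\pm1$ give the same data and the same states before time $M$, but different states at time $M$. With exact initial estimates, (10) with $\tau_M=0$ therefore fails for one of them, for every $M$ and every estimator.

## VI. Application Example

The mechanical systems in [1, Sec. V-D] have the form

$$p_{t+1}=p_t+T_sA(p_t)q_t+d_t^p,\qquad q_{t+1}=q_t+T_sF(p_t,q_t,u_t,\theta)+d_t^q,\qquad y_t=p_t+v_t,$$

with sampling time $T_s$. As noted there, the natural reconstruction of the velocity $q_t$ is not causal, so it does not strictly verify the hypothesis of [1]. It does verify Assumption 1 with $\ell=2$.

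Suppose that $A$ and $A^{-1}$ are bounded, $A^{-1}$ is Lipschitz, and $q$ is bounded on $\mathbb X$. Set

$$\hat p_j=\bar y_j-\bar v_j,\qquad\hat q_t=A(\hat p_t)^{-1}(\hat p_{t+1}-\hat p_t-\bar d_t^p)/T_s.$$

Then $\|\hat p_j-p_j\|\le\sqrt2\,\sigma_j$, and

$$\hat q_t-q_t=\big(A(\hat p_t)^{-1}-A(p_t)^{-1}\big)A(p_t)q_t+\frac{A(\hat p_t)^{-1}}{T_s}\big((\hat p_{t+1}-p_{t+1})-(\hat p_t-p_t)+d_t^p-\bar d_t^p\big).$$

Thus (3) holds with $\beta=0$, and under Assumption 2, Theorem 1 applies with lag two. Nothing is required of $F$. For instance, $\theta$ may be an entire unknown, discontinuous friction law.

## VII. Conclusion

With unconstrained additive process noise, one estimator with a finite noise gain guarantees a fixed-horizon MHE that converges exponentially and has nearly the same gain. Neither excitation nor regularity of the model is needed. A version with a larger gain holds on bounded state sets when the noise set has a margin. Under the hypothesis of [1] and unconstrained additive noise, a decaying parameter weight suffices to remove the offset. It remains open whether the exponent $n(n+1)$ for the min–max scheme can be reduced to $n$.

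## Appendix

### A. Proof of Theorem 1

We use three standard facts about $\mathbb R^n$.

- *Packing.* A ball of radius $m$ contains at most $(1+2m/a)^n$ points with pairwise distances at least $a$. This follows by comparing volumes.
- *Partition.* Any subset of that ball can be split into at most $(1+4m/a)^n$ pieces of diameter at most $a$. To see this, assign each point to a nearest member of a maximal $a/2$-separated subset.
- *Helly's theorem* [13]. A family of compact convex sets has a common point if every subfamily of at most $n+1$ sets has one.

**Lemma 1 (Closing a loop).** *Let Assumption 1 hold. Fix inputs and data for $0\le j<M+\ell$, indices $0\le s<s'\le M$, and $b\in\mathbb R^n$ with $\bar d_{s'-1}+b\in\mathbb D$. Then there is a point $\chi\in\mathbb R^n$ such that*

$$\|\chi-x_M\|\le\gamma\Big(\max_{j<M+\ell}\|z_j-\bar z_j\|+\|x_s-x_{s'}-b\|\Big)\tag{13}$$

*for every trajectory on $[0,M+\ell]$ that has these inputs and satisfies $d_{s'-1}+x_s-x_{s'}\in\mathbb D$.*

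*Proof.* Take the block of inputs and data with indices $s,\dots,s'-1$, and add $b$ to its last entry $\bar d_{s'-1}$. Concatenate $k$ copies of this block, followed by the unmodified inputs and data with indices $s,\dots,M+\ell-1$. Let $\chi_k$ be the estimate that the estimator of Assumption 1 produces from this sequence for the time

$$t_k=k(s'-s)+M-s.$$

Now take a trajectory as in the statement; if there is none, there is nothing to prove. Adding $x_s-x_{s'}$ to $d_{s'-1}$ makes its segment from $s$ to $s'$ end at $x_s$. The outputs are unchanged because $h$ does not depend on $d$.

Hence $k$ copies of this loop, followed by the original segment from $s$ to $M+\ell$, form a trajectory on $[0,t_k+\ell]$. It has parameter $\theta$, starts at $x_s$, and is at $x_M$ at time $t_k$. Its data errors relative to the concatenated data are at most the bracket in (13).

By (3), $\|\chi_k-x_M\|$ exceeds the right-hand side of (13) by at most $\beta(x_s,\theta,t_k)$, which tends to zero as $k\to\infty$. In particular, $(\chi_k)$ is bounded. This sequence does not depend on the trajectory, so any of its accumulation points satisfies (13) for all such trajectories. ∎

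Fix $t\ge M$, and let $\xi^\circ\in\Xi_t$ be the true trajectory. We show for both designs that

$$\|\hat e_t\|\le gV_t(\xi^\circ)+\tau_t.\tag{14}$$

By (7), this is exactly (10). In Steps 1 and 2, we shift time so that the window is $[0,M+\ell]$ and write $V$ for $V_t$.

**Step 1: design (i).** Take any $\xi^0,\dots,\xi^n\in\Xi_t$, with states $x_j^i$ and costs $V^i=V(\xi^i)$. By (7), for $0\le j<M$ we can write

$$x_j^i-\hat x_j=V^iq_j^i,\qquad\|q_j^i\|\le2g,$$

taking $q_j^i=0$ if $V^i=0$.

Let $a=(g-\gamma)/\gamma$. Split the ball of radius $2g$ into at most $(1+8g/a)^n$ pieces of diameter at most $a$. Since $M>(1+8g/a)^{n(n+1)}$, there are $s<s'<M$ such that, for every $i$, the points $q_s^i$ and $q_{s'}^i$ lie in the same piece. With $b=\hat x_s-\hat x_{s'}$, this gives

$$\|x_s^i-x_{s'}^i-b\|=V^i\|q_s^i-q_{s'}^i\|\le aV^i.$$

Lemma 1 applies because $\mathbb D=\mathbb R^n$. It provides a point $\chi$ with $\|\chi-x_M^i\|\le\gamma(1+a)V^i=gV^i$ for all $i$.

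Thus any $n+1$ of the closed balls with center $x_M^\xi$ and radius $gV(\xi)$, $\xi\in\Xi_t$, intersect. By Helly's theorem, they all do, so the objective in (8) is nonpositive somewhere. This objective is lower semicontinuous and at least $\|\chi-x_M\|-gV(\xi^\circ)$. It therefore attains its minimum, which is nonpositive. Evaluating the supremum at $\xi^\circ$ gives (14).

**Step 2: design (ii).** In case (b), suppose first that $V(\xi^\circ)+2\tau_t/g>r$. The estimate and the true state both lie in $\mathbb X$, so

$$\|\hat e_t\|\le\Delta\le gr/2<gV(\xi^\circ)/2+\tau_t,$$

which implies (14). By (9), we may therefore assume in case (b) that $\xi^\circ$ and $\hat\xi$ both have cost at most $r$. Their additive noises are then within $r$ of $\bar d_j$.

We color the indices $0,\dots,M$ with at most $K$ colors. In case (a), use one color. In case (b), split $\mathbb X$ into at most $(1+4\Delta/r)^n$ pieces of diameter at most $r$, and color $j$ by the pair of pieces containing $x_j$ and $x_j^{\hat\xi}$. If $s<s'$ have the same color, both trajectories satisfy the condition $d_{s'-1}+x_s-x_{s'}\in\mathbb D$. In case (b), this holds because the modified noises are within $2r$ of $\bar d_{s'-1}$.

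Set

$$e_j=x_j^{\hat\xi}-x_j,\qquad D=\max_{j<M+\ell}\|z_j^{\hat\xi}-z_j\|,\qquad m=\max_{j\le M}\|e_j\|.$$

For $s<s'$ of the same color, apply Lemma 1 with the true signals $z_j$ as data and with $b=x_s-x_{s'}$. For $\xi^\circ$, (13) gives $\chi=x_M$. For $\hat\xi$, it then gives

$$\|e_M\|\le\gamma\big(D+\|e_s-e_{s'}\|\big).\tag{15}$$

Suppose that $\|e_M\|>\max\{gD/2,\ m/4\}$. By (15), any two indices of the same color satisfy

$$\|e_s-e_{s'}\|>\|e_M\|\Big(\frac1\gamma-\frac2g\Big)>\frac{m(g-2\gamma)}{4\gamma g}.$$

All $e_j$ lie in the ball of radius $m$. By the packing bound, each color occurs at most $(1+8\gamma g/(g-2\gamma))^n$ times. As there are $M+1$ indices, this contradicts the choice of $M$.

Hence $\|e_M\|\le\max\{gD/2,\ m/4\}$. The index $M$ can be dropped from the maximum defining $m$, because $\|e_M\|\le\|e_M\|/4$ forces $e_M=0$. By the triangle inequality and (9),

$$\|e_M\|\le\frac g2\max\Big\{D,\ \frac1{2g}\max_{j<M}\|e_j\|\Big\}\le\frac g2\big(V(\hat\xi)+V(\xi^\circ)\big)\le gV(\xi^\circ)+\tau_t.$$

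This proves (14).

**Step 3: iteration.** We prove (11) by induction on $t$. For $t<M$ it holds because $2\lambda^t\ge1$.

Let $t\ge M$ and $t-M\le i<t$. Then $\frac12\le\lambda^{t-i}$, and

$$\lambda^{t-i}\min\{1,2\lambda^{i-j}\}\le\min\{1,2\lambda^{t-j}\}.$$

So the induction hypothesis bounds $\frac12\|\hat e_i\|$ by the right-hand side of (11) without its summand $\tau_t$. The same quantity bounds $g\sigma_j$ for $t-M\le j<t+\ell$, since then $2\lambda^{t-j}\ge1$. Inserting both bounds in (10) gives (11). ∎

### B. Proof of Theorem 2

We first eliminate the parameter from the detectability estimate. Take two trajectories on $[0,M]$ with the same inputs and arbitrary parameters. Let $e_j$ be the difference of their states, let $W_j$ be the value of $W$ along the pair, and set

$$S=\sum_{j<M}\eta^{M-1-j}\|z_j-\tilde z_j\|_H^2.$$

By (4),

$$\|e_M\|_{P_1}^2\le\eta^MW_0+S.\tag{16}$$

Change the last additive noise of each trajectory so that it returns to its initial state. This adds $e_0-e_M$ to the difference of these noises and leaves the outputs unchanged. Applying (4b) around the loop, together with $\|a+b\|_H^2\le2\|a\|_H^2+2\|b\|_H^2$, gives

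$$W_0\le\eta^MW_0+2S+2\|e_0-e_M\|_{Q_d}^2.$$

With $\zeta=\eta^M/(1-\eta^M)$, (16) therefore yields

$$\|e_M\|_{P_1}^2\le(1+2\zeta)S+4\zeta\|e_0\|_{Q_d}^2+4\zeta\|e_M\|_{Q_d}^2.$$

The horizon condition gives $\eta^M<1/(4c\kappa)\le1/8$, so $\zeta\le\frac87\eta^M\le\frac17$. Moreover, $Q_d\preceq\frac c8P_x\preceq\frac{c\kappa}8P_1$. Thus

$$\|e_M\|_{P_1}^2\le\tfrac97S+\tfrac47c\,\eta^M\|e_0\|_{P_x}^2+\tfrac17\|e_M\|_{P_1}^2.$$

Since $c\ge2$, we conclude that

$$\|e_M\|_{P_1}^2\le c\big(\eta^M\|e_0\|_{P_x}^2+S\big).\tag{17}$$

The rest follows the cost comparison of [1], [3]. For $t\ge M$, apply (17) to a minimizer $\hat\xi$ and the true trajectory $\xi^\circ$. Inserting the state prior and the data in each difference bounds the bracket in (17) by $J_t(\hat\xi)+J_t(\xi^\circ)\le2J_t(\xi^\circ)$. Hence

$$\|\hat e_t\|_{P_1}^2\le\rho^M\|\hat e_{t-M}\|_{P_1}^2+4c\eta^t\|\theta-\bar\theta_0\|_{P_\theta}^2+4c\sum_{j=t-M}^{t-1}\eta^{t-1-j}\|z_j-\bar z_j\|_H^2.\tag{18}$$

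For $t<M$, the same comparison applied directly to (4) gives

$$\|\hat e_t\|_{P_1}^2\le4\eta^t\big(\|x_0-\bar x_0\|_{P_x}^2+\|\theta-\bar\theta_0\|_{P_\theta}^2\big)+4\sum_{j<t}\eta^{t-1-j}\|z_j-\bar z_j\|_H^2.\tag{19}$$

Write $t=kM+l$ with $0\le l<M$. Apply (18) $k$ times and then (19). Since $\eta\le\rho$, the initial-state and noise terms are bounded as in (12). Since $(\eta/\rho)^M\le\frac18$, the coefficient of $\|\theta-\bar\theta_0\|_{P_\theta}^2$ is at most

$$4c\sum_{i=0}^k\rho^{iM}\eta^{t-iM}=4c\rho^t\sum_{i=0}^k(\eta/\rho)^{t-iM}\le\tfrac{32}7c\rho^t\le5c\rho^t.$$

This proves (12). Finally, $\sum_i\rho^ia_i\le(1-\sqrt\rho)^{-1}\max_i\rho^{i/2}a_i$ for $a_i\ge0$. Taking square roots in (12) thus gives (2) with $\lambda=\rho^{1/4}$ and $\epsilon=0$. ∎

### C. Proof of Proposition 1

Let $a=4/\gamma\le1$. Choose a subset $\mathbb X$ of the closed unit ball that is symmetric about the origin, contains $0$ and a unit vector, has pairwise distances at least $a$, and is maximal with these properties. A point of the ball at distance at least $a$ from $\mathbb X$ could be added together with its negative. Hence the balls of radius $a$ around $\mathbb X$ cover the unit ball, and $|\mathbb X|\ge a^{-n}$.

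Write $\mathbb X=\{0,\pm p_1,\dots,\pm p_N\}$ with $\|p_N\|=1$, so that $N\ge(a^{-n}-1)/2$. Define a system without input or parameter by $\mathbb D=\mathbb R^n$ and

$$f(\pm p_k)=\pm p_{k+1},\qquad h(\pm p_k)=k,\qquad f(0)=0,\qquad h(0)=0,$$

where $1\le k\le N$ and $p_{N+1}:=0$.

We first verify Assumption 1. Consider two trajectories with $\|z_j-\tilde z_j\|<a$ for all $j<t$. Their outputs are integers and hence agree, so $\tilde x_j=\pm x_j$ for $j<t$. Once their states agree, they continue to agree, because $\mathbb X$ is $a$-separated.

Thus $x_t\ne\tilde x_t$ implies $\tilde x_j=-x_j\ne0$ for all $j<t$. For $j<t-1$, we then have $2(x_{j+1}-f(x_j))=d_j-\tilde d_j$, which forces $x_{j+1}=f(x_j)$. An orbit of $f$ has at most $N$ nonzero points, so $t\le N$.

Let the estimator return the terminal state of any trajectory whose data errors are all below $a/2$, and $0$ if there is none. If $\max_{j<t}\sigma_j<a/2$ and $t>N$, its error is zero by the above. Its error never exceeds $2=\gamma a/2$. Hence (3) holds with $\ell=0$, where $\beta=2$ for $t\le N$ and $\beta=0$ afterwards.

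Finally, the noise-free trajectories from $p_1$ and $-p_1$ generate the same data, and at time $N-1$ they are at $p_N$ and $-p_N$. Any estimator therefore has error at least $1$ on one of them at that time. On the other hand, (10) with $E_0\le2$ gives $\|\hat e_t\|\le\frac12$ for all $t\ge2M$. Therefore $N\le2M$, and $M\ge(a^{-n}-1)/4$. ∎
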